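\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\mcx{\mathcal{X}}
\def\mcy{\mathcal{Y}}
\def\mcn{\mathcal{N}}
\def\mcp{\mathcal{P}}
\def\mcc{\mathcal{C}}
\def\mcz{\mathcal{Z}}
\def\mcq{\mathcal{Q}}
\def\mcs{\mathcal{S}}
\def\mck{\mathcal{K}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\conv{\operatorname{conv}}

\title{\LARGE \bf
Networked Multi-Resource General Lotto Games: Exact Values for Ideal Objectives and a Factor-Two Law for Monotone Objectives
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A defender with several kinds of resources must decide how to route them against several kinds of attack. For a General Lotto model of this problem with a weakest-link objective, Shojaeighadikolaei and Paarporn bounded the defender's payoff from above and below, and left open whether the bounds always agree. In this paper, we prove that they do, as a special case of a more general result. We give both players effectiveness matrices, assuming only that each can exert effort on every attack type, and we allow any monotone win--lose objective. The corresponding bounds agree for all weights and budgets if and only if the objective is ideal in the sense of Lehman, and we determine their worst-case gap otherwise. This solves the game on every source--destination network, where the value is governed by effective resistance. For arbitrary monotone objectives, we prove that the value, as a function of the budget ratio, follows a rescaled one-battlefield Lotto curve up to a factor of two in that ratio, whatever the size of the system. An example shows that this factor cannot be lowered to $1.08$.
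\end{abstract}

\section{Introduction}

The operator of a computer network or a critical infrastructure must protect it against many threats with a limited stock of staff, hardware and software. Most of these assets help against more than one threat, though not equally, and the same is true of an adversary's assets. Moreover, such systems are usually built with redundancy, so that they survive some combinations of local failures and not others.

The General Lotto game, in which budgets bind in expectation, is a standard model for such conflicts \cite{KR21,survey}. Paarporn, Aghajan and Marden \cite{PAM} solved its weakest-link version when every resource is specialized to one attack type. Shojaeighadikolaei and Paarporn \cite{SP} then let the defender route resources through an effectiveness matrix. They proved an upper and a lower bound on the defender's payoff, and showed that the two agree for two attack types with one specialist and one generalist resource. They left open both the general equality and the case of an attacker with its own matrix.

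Less is known about systems with redundancy. Kovenock and Roberson \cite{KR18} analyzed all-pay contests over combinations of weakest-link and best-shot networks, and Szentes and Rosenthal \cite{SR} solved symmetric two-out-of-three auctions. Single-resource Lotto games with weakest-link and source--destination objectives were studied in \cite{APM24}. As far as we know, the exact solutions there concern networks assembled from series and parallel pieces, and we claim no novelty for those cases. A different objective, the fraction of secured edges, was solved on bipartite graphs in \cite{APM23}.

In this paper, both players route heterogeneous resources, and the system's survival is an arbitrary monotone function of the local outcomes. We make three contributions. First, we extend the bounds of \cite{SP} to this setting and find their exact worst-case gap for every objective (Section~\ref{sec:result}). The gap vanishes precisely for ideal objectives, which settles both questions of \cite{SP}. Second, we obtain the value and equilibrium strategies on every source--destination network from electrical flows and cuts (Section~\ref{sec:networks}). Third, we show that for every monotone objective, the dependence of the value on the budget ratio is that of the classical Lotto game up to a factor of two, and that some factor above $1.08$ is unavoidable (Section~\ref{sec:general}).

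\section{System Model}
\label{sec:model}

\subsection{Networked Defense Weakest-Link Game}

We first recall the game $\mathrm{NDWL}$ of \cite{SP}. A defender $\mcx$ and an attacker $\mcy$ compete over attack types $\mcn=\{1,\dots,n\}$. The defender has $m$ resource types with budgets $X_j>0$ and an effectiveness matrix $W=[w_{j,i}]\in\R_+^{m\times n}$. It chooses random allocations $x_{i,j}\ge0$ with $\E[\sum_i x_{i,j}]\le X_j$ for each $j$, which produce the \emph{efforts}
\begin{equation}
a_i=\sum_{j=1}^m w_{j,i}x_{i,j},\qquad i\in\mcn .
\end{equation}
Independently, the attacker chooses random efforts $b_i\ge0$ with $\E[b_i]\le Y_i$. The defender \emph{holds} $i$ if $a_i\ge b_i$, and otherwise the attacker holds $i$. The defender wins if it holds all of $\mcn$. Budgets are written as equalities in \cite{SP}. This makes no difference, because spending a surplus never hurts a player.

A \emph{routing matrix} is an $S\in\R_+^{m\times n}$ whose rows sum to one. We write $\mcs$ for the set of these, and $z_i(S)=\sum_j w_{j,i}X_js_{j,i}$.

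\subsection*{Performance metrics and solution concept}

The defender's payoff $\pi_\mcx$ is its probability of winning, and the attacker receives $1-\pi_\mcx$. When the max-min and min-max values of $\pi_\mcx$ agree, we call their common value the \emph{value} of the game. For $\alpha>0$, the classical Lotto curve is
\begin{equation}\label{eq:L}
L(\alpha)=\max_{0<\delta\le1}\delta\Big(1-\frac{\delta\alpha}{2}\Big)=
\begin{cases}
1-\frac{\alpha}{2},&\alpha\le1,\\
\frac{1}{2\alpha},&\alpha>1 .
\end{cases}
\end{equation}
The maximum is attained at $\delta=\min\{1,1/\alpha\}$. The function $L$ is strictly decreasing, and
\begin{equation}\label{eq:Lfacts}
L(\alpha)+L(1/\alpha)=1,\qquad 1-\frac\alpha2\le L(\alpha)\le\frac1{2\alpha}.
\end{equation}
Theorems 2 and 3 of \cite{SP} place the max-min and min-max values of $\mathrm{NDWL}$ between $L(\alpha^\star)$ and $L(1/g^\star)$, where
\begin{equation}\label{eq:source}
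\begin{aligned}
\alpha^\star&=\min_{S\in\mcs}\sum_i\frac{Y_i}{z_i(S)},\\
g^\star&=\min_{p\in\Delta^n}\max_{S\in\mcs}\sum_i p_i^2\frac{z_i(S)}{Y_i},
\end{aligned}
\end{equation}
and $\Delta^n$ is the probability simplex.

\subsection{Two-Sided Architecture with a General Objective}

We enlarge the model in two ways. First, the attacker has $\tilde m$ resource types, with budgets $Y_l>0$ and a matrix $\widetilde W=[\tilde w_{l,i}]\in\R_+^{\tilde m\times n}$. It produces its efforts $b$ in the same way as the defender produces $a$. \emph{Throughout, neither $W$ nor $\widetilde W$ has a zero column.}

Second, an \emph{objective} is a nonempty family $\mcp$ of nonempty subsets of $\mcn$, called \emph{paths}. The defender wins if it holds every element of some path. Every nonconstant monotone win--lose rule has this form. A \emph{cut} is a minimal set that meets every path, and $\mcc$ is the family of cuts. The attacker wins exactly when it holds every element of some cut.

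It is convenient to work with efforts directly. Let
\begin{equation}
\mcz=\{z\in\R_+^n: z\le z(S)\text{ for some }S\in\mcs\},
\end{equation}
and define $\mcq$ in the same way from $\widetilde W$ and the budgets $Y_l$. Both sets are compact, convex and downward closed in $\R^n_+$, and both contain a strictly positive vector.

The defender can produce a random effort vector $a\ge0$ if and only if $\E[a]\in\mcz$. For necessity, choose $S$ with $s_{j,i}\ge\E[x_{i,j}]/X_j$. For sufficiency, if $\E[a]\le z(S)$, take $x_{i,j}=X_js_{j,i}a_i/z_i(S)$, or $x_{i,j}=0$ when $z_i(S)=0$. Likewise, the attacker's strategies are the random vectors $b\ge0$ with $\E[b]\in\mcq$.

For $\ell\in\R^n$ and $P\subseteq\mcn$, write $\ell(P)=\sum_{i\in P}\ell_i$.

\begin{definition}[Ideal objectives]
Let $\kappa(\mcp)$ be the smallest constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
\min_{P\in\mcp}\ell(P)\,\min_{C\in\mcc}c(C)\le\kappa\;\ell\cdot c
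\quad\text{for all }\ell,c\in\R^n_+ .
\end{equation}
The objective is \emph{ideal} if $\kappa(\mcp)=1$.
\end{definition}

We always have $1\le\kappa(\mcp)\le n$. For the first inequality, use the indicators of a cut and of a path that meets it exactly once. For the second, note that if $\min_P\ell(P)=1$, then $\{i:\ell_i\ge1/n\}$ contains a cut. Lehman's width--length theorem \cite{Lehman} says that $\kappa(\mcp)=1$ if and only if the polyhedron $\{\ell\ge0:\ell(P)\ge1\ \forall P\in\mcp\}$ has integral vertices. This is the usual definition of idealness.

\subsection{Relation to Existing Models}

The game $\mathrm{NDWL}$ is the case $\mcp=\{\mcn\}$, $\widetilde W=I$. Taking also $W=I$ gives the single-contest weakest-link game of \cite{PAM}. One resource per player with unit weights gives the classical weakest-link game \cite{APM24}, which $\mathrm{NDWL}$ does not contain. Other ideal objectives include connecting a source to a destination in a directed or undirected graph, separating them, and reaching all vertices of a directed graph from a root \cite{Cornuejols}. Two-out-of-three majority is not ideal.

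\section{Main Result}
\label{sec:result}

In this section, we extend the bounds \eqref{eq:source} and determine when they agree. We begin with the two classes of strategies used in the proofs. They extend the weakest-link and best-shot strategies of \cite{SP,PAM}. The idea of drawing a random subset and a common uniform multiplier also appears in the correlated allocation strategies of \cite{APM23}. We write $\conv\mcp$ and $\conv\mcc$ for the convex hulls of the incidence vectors of paths and cuts.

\begin{definition}[Path strategies]
Let $\delta\in(0,1]$, $f\in\conv\mcp$ and $z\in\mcz$. With probability $1-\delta$, the defender exerts no effort. Otherwise it is \emph{active}: it draws a path $P$ with $\Pr(i\in P)=f_i$ for all $i$, draws an independent $U\sim\mathrm{Unif}[0,1]$, and sets
\[
a_i=\frac{2z_i}{\delta f_i}\,U\quad(i\in P),\qquad a_i=0\quad(i\notin P).
\]
\end{definition}

\begin{definition}[Cut strategies]
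Let $\delta\in(0,1]$, $p\in\conv\mcc$ and $q\in\mcq$. The attacker proceeds in the same way, drawing a cut $C$ with $\Pr(i\in C)=p_i$ and setting $b_i=2q_iU/(\delta p_i)$ on $C$.
\end{definition}

These strategies are feasible, since $\E[a]\le z$ and $\E[b]\le q$.

\subsection{Bounds on the Defender's Success Probability}

Define
\begin{align}
\alpha^\star&=\min_{f\in\conv\mcp,\ z\in\mcz}\ \max_{q\in\mcq}\ \sum_i q_i\frac{f_i^2}{z_i},\label{eq:alpha}\\
g^\star&=\min_{p\in\conv\mcc,\ q\in\mcq}\ \max_{z\in\mcz}\ \sum_i z_i\frac{p_i^2}{q_i}.\label{eq:g}
\end{align}
Here $0/0=0$, and the inner maximum is $+\infty$ if some fraction has a positive numerator and a zero denominator. Each inner maximum equals the supremum over the strictly positive vectors of its set, so it is lower semicontinuous in the outer variables. Hence both minima are attained, and they are finite and positive. For $\mcp=\{\mcn\}$ and $\widetilde W=I$, the cuts are the singletons, and \eqref{eq:alpha}--\eqref{eq:g} reduce to \eqref{eq:source}.

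\begin{theorem}[Upper and lower bounds]\label{thm:bounds}
For every objective, the path strategy given by a minimizer of \eqref{eq:alpha} and $\delta=\min\{1,1/\alpha^\star\}$ guarantees
\[
\pi_\mcx\ge\mathrm{LB}:=L(\alpha^\star).
\]
The cut strategy given by a minimizer of \eqref{eq:g} and $\delta=\min\{1,1/g^\star\}$ guarantees
\[
\pi_\mcx\le\mathrm{UB}:=L(1/g^\star).
\]
\end{theorem}

\begin{proof}
Condition on the defender being active, on $P$, and on $b$. For $i\in P$, the event $a_i\le b_i$ has probability at most $\delta f_ib_i/(2z_i)$. Take a union bound and average over $P$ and $b$. The probability that the defender is active and has $a_i>b_i$ throughout $P$ is then at least
\[
\delta\Big(1-\frac\delta2\sum_i\E[b_i]\frac{f_i^2}{z_i}\Big)\ge\delta\Big(1-\frac{\delta\alpha^\star}2\Big)=L(\alpha^\star).
\]
This argument does not use the tie rule, so it also applies to the attacker, who wins with probability at least $L(g^\star)=1-L(1/g^\star)$.
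\end{proof}

\subsection{The Exact Gap Between the Bounds}

The bounds agree exactly when $\alpha^\star g^\star=1$, so this product measures the gap between them.

\begin{theorem}[Exact gap and exact value]\label{thm:gap}
For every objective $\mcp$, all effectiveness matrices and all budgets,
\begin{equation}\label{eq:gap}
1\le\alpha^\star g^\star\le\kappa(\mcp)^2 .
\end{equation}
The supremum of $\alpha^\star g^\star$ over all budgets, with $W=\widetilde W=I$, equals $\kappa(\mcp)^2$. Hence $\mathrm{LB}=\mathrm{UB}$ for all matrices and budgets if and only if $\mcp$ is ideal. In that case the value is $L(\alpha^\star)$, and the strategies of Theorem~\ref{thm:bounds} form an equilibrium.
\end{theorem}

The proof uses two energies. For $r\in(0,\infty)^n$, let
\[
R(r)=\min_{f\in\conv\mcp}\sum_i r_if_i^2,\qquad
G(r)=\min_{p\in\conv\mcc}\sum_i\frac{p_i^2}{r_i}.
\]
For ideal objectives, the following lemma is part of the known duality of extremal length; see Duffin \cite{Duffin}, Lov\'asz \cite{Lovasz} and Albin et al.\ \cite{Albin}. We give a proof for general $\kappa$.

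\begin{lemma}\label{lem:energy}
$\sup_r R(r)G(r)=\kappa(\mcp)^2$.
\end{lemma}

\begin{proof}
Fix $r$, let $f$ and $p$ be the minimizers, and put $\ell_i=r_if_i$ and $c_i=p_i/r_i$. First-order optimality gives $\ell(P)\ge\ell\cdot f=R$ for every path and $c(C)\ge c\cdot p=G$ for every cut. By \eqref{eq:kappa} and the Cauchy--Schwarz inequality,
\[
RG\le\kappa\,\ell\cdot c=\kappa\,f\cdot p\le\kappa\sqrt{RG}.
\]
Thus $RG\le\kappa^2$.

Conversely, take any strictly positive $\ell,c$ and put $r_i=\ell_i/c_i$. For the minimizer $f$, Cauchy--Schwarz gives
\[
\big(\min_P\ell(P)\big)^2\le(\ell\cdot f)^2\le R(r)\sum_i\frac{\ell_i^2}{r_i}=R(r)\;\ell\cdot c .
\]
Similarly, $(\min_Cc(C))^2\le G(r)\,\ell\cdot c$. So \eqref{eq:kappa} holds with the constant $\sup_r\sqrt{R(r)G(r)}$ for all positive $\ell,c$, and by continuity for all nonnegative ones.
\end{proof}

We also use the following minimax theorem \cite{Fan}. Let $K$ be a compact convex set in a Hausdorff topological vector space, and let $K'$ be convex. If a real function on $K\times K'$ is concave and upper semicontinuous in its first argument and convex in its second, then its $\max_K\inf_{K'}$ equals its $\inf_{K'}\max_K$. An exchange of this kind is the key step in the two-type proof of \cite{SP}.

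\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Theorem~\ref{thm:bounds} gives $L(\alpha^\star)\le L(1/g^\star)$, so $\alpha^\star g^\star\ge1$.

For the other inequality, fix strictly positive $z^\circ\in\mcz$ and $q^\circ\in\mcq$, and $\varepsilon\in(0,1)$. Set
\[
\mcz_\varepsilon=(1-\varepsilon)\mcz+\varepsilon z^\circ,\qquad
\mcq_\varepsilon=(1-\varepsilon)\mcq+\varepsilon q^\circ .
\]
These are compact convex subsets of $\mcz$ and $\mcq$ consisting of strictly positive vectors. Every point of $(1-\varepsilon)\mcq$ is dominated by a point of $\mcq_\varepsilon$. Therefore,
\begin{align*}
(1-\varepsilon)\alpha^\star
&\le\min_{f\in\conv\mcp,\ z\in\mcz_\varepsilon}\ \max_{q\in\mcq_\varepsilon}\sum_iq_i\frac{f_i^2}{z_i}\\
&=\max_{q\in\mcq_\varepsilon}\min_{z\in\mcz_\varepsilon}R(q/z),
\end{align*}
where $q/z$ is taken coordinatewise. The exchange is valid because the sum is linear in $q$ and jointly convex in $(f,z)$. Hence some $\bar q\in\mcq_\varepsilon$ satisfies
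\[
R(\bar q/z)\ge(1-\varepsilon)\alpha^\star\quad\text{for all }z\in\mcz_\varepsilon .
\]
The same argument applied to \eqref{eq:g} gives $\bar z\in\mcz_\varepsilon$ with
\[
G(q/\bar z)\ge(1-\varepsilon)g^\star\quad\text{for all }q\in\mcq_\varepsilon .
\]
Lemma~\ref{lem:energy} at $r=\bar q/\bar z$ yields $(1-\varepsilon)^2\alpha^\star g^\star\le\kappa^2$. Letting $\varepsilon\to0$ proves \eqref{eq:gap}.

If $W=\widetilde W=I$, then $\alpha^\star=R(r)$ and $g^\star=G(r)$ with $r_i=Y_i/X_i$. The claim about the supremum thus follows from Lemma~\ref{lem:energy}. Finally, when $\mathrm{LB}=\mathrm{UB}$, the two guarantees of Theorem~\ref{thm:bounds} say that the strategies form a saddle point.
\end{proof}

\begin{corollary}[Weakest-link games]\label{cor:wl}
For $\mcp=\{\mcn\}$ and any $n$, $W$, $\widetilde W$ and budgets, the value is
\begin{equation}
L\Big(\min_{S\in\mcs}\ \sum_{l=1}^{\tilde m}Y_l\max_{i\in\mcn}\frac{\tilde w_{l,i}}{z_i(S)}\Big).
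\end{equation}
In particular, the upper and lower bounds of \cite{SP} coincide.
\end{corollary}

\begin{proof}
The objective is ideal because $\ell(\mcn)\min_ic_i\le\ell\cdot c$. In \eqref{eq:alpha} we have $f=(1,\dots,1)$, and the maximum over $\mcq$ sends each resource $l$ to an index $i$ that maximizes $\tilde w_{l,i}/z_i$.
\end{proof}

Our assumption on the columns loses nothing for $\mathrm{NDWL}$: if $W$ has a zero column, both bounds of \cite{SP} equal zero.

\section{Equilibrium Value for Source--Destination Networks}
\label{sec:networks}

In this section, $\mcn$ is the edge set of a connected undirected graph with distinct terminals $\mathsf s$ and $\mathsf t$, and $\mcp$ consists of the $\mathsf s$--$\mathsf t$ paths. Let $R_{\mathrm{eff}}(r)$ be the effective resistance between the terminals when edge $i$ has resistance $r_i$. By Thomson's principle \cite{DS}, it is the minimum of $\sum_ir_i\theta_i^2$ over unit flows $\theta$ from $\mathsf s$ to $\mathsf t$.

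\begin{theorem}[Exact value on every network]\label{thm:network}
The value is $L(\alpha^\star)$, where
\begin{equation}\label{eq:socp}
\alpha^\star=\min\Big\{\sum_lY_l\mu_l:\ \tilde w_{l,i}\theta_i^2\le\mu_lz_i(S)\ \ \forall l,i\Big\},
\end{equation}
with the minimum taken over unit flows $\theta$, $S\in\mcs$ and $\mu\ge0$. In particular:
\begin{enumerate}
\item If $W=\widetilde W=I$, then $\alpha^\star=R_{\mathrm{eff}}(r)$ with $r_i=Y_i/X_i$.
\item If each player has one resource with unit weights, and the budgets are $X$ and $Y$, then $\alpha^\star=\frac YXR_{\mathrm{eff}}(1,\dots,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the max-flow min-cut theorem, capacities $c$ admit a fractional packing of paths of total weight $\min_Cc(C)$. Summing the $\ell$-lengths of these paths gives \eqref{eq:kappa} with $\kappa=1$, so Theorem~\ref{thm:gap} applies.

Every $f\in\conv\mcp$ dominates $|\theta|$ for some unit flow $\theta$, obtained by orienting the paths. Conversely, by flow decomposition, $|\theta|$ dominates some $f\in\conv\mcp$ for every unit flow $\theta$. We may therefore replace $f$ by $\theta$ in \eqref{eq:alpha}. The inner maximum becomes $\sum_lY_l\max_i\tilde w_{l,i}\theta_i^2/z_i$, which gives \eqref{eq:socp} and the first special case. For the second, $\sum_iz_i\le X$ implies $\max_i\theta_i^2/z_i\ge\sum_i\theta_i^2/X$, with equality when $z_i=X\theta_i^2/\sum_k\theta_k^2$.
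\end{proof}

Problem \eqref{eq:socp} is a second-order cone program of polynomial size, even when there are exponentially many paths and cuts.

\subsection*{Illustration on the bridge network}

Consider the bridge, which is not series--parallel between its terminals. Its edges are $\mathsf{su},\mathsf{sv},\mathsf{ut},\mathsf{vt},\mathsf{uv}$. Let $W=\widetilde W=I$, let every $X_i=1$, and let the attack budgets be $(1,2,2,1,1)$.

When active, the defender uses the paths $\mathsf{sut}$, $\mathsf{svt}$, $\mathsf{suvt}$ with probabilities $\frac25,\frac25,\frac15$. Then $f=\frac15(3,2,2,3,1)$ is the electrical current, and its energy is $\frac75$. The attacker uses the cuts $\{\mathsf{su},\mathsf{sv}\}$, $\{\mathsf{sv},\mathsf{uv},\mathsf{ut}\}$, $\{\mathsf{ut},\mathsf{vt}\}$ with probabilities $\frac37,\frac17,\frac37$. Then $p=\frac17(3,4,4,3,1)$ lists the voltage drops, and its energy is $\frac57$. The two energies multiply to one, so the value is $L(\frac75)=\frac5{14}$.

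\section{The Value for Arbitrary Monotone Objectives}
\label{sec:general}

Without idealness, path and cut strategies can give very weak guarantees. For majority rule on $n=2k-1$ types, with identity matrices and unit budgets, $\alpha^\star=g^\star=k^2/n$. Thus $\mathrm{LB}\to0$ and $\mathrm{UB}\to1$ as $n$ grows. We now show that the value is nevertheless confined between two Lotto curves whose parameters differ by a factor of two.

\subsection{A Factor-Two Law}

Fix an instance and multiply all attack budgets by $t>0$, so that $\mcq$ becomes $t\mcq$.

\begin{theorem}[Factor-two law]\label{thm:two}
For every objective, the scaled game has a value $V(t)$, and
\begin{equation}\label{eq:product}
V(t)\big(1-V(s)\big)\le\frac{s}{2t}\qquad\text{for all }s,t>0 .
\end{equation}
Moreover, there is a $\beta\in[1/g^\star,\alpha^\star]$, depending on the instance but not on $t$, such that
\begin{equation}\label{eq:two}
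L(2\beta t)\le V(t)\le L(\beta t)\qquad\text{for all }t>0 .
\end{equation}
\end{theorem}

The proof superposes independent copies of an optimal strategy, as Bollob\'as and Thomason \cite{BT} do with random sets in their threshold theorem. Here the copies are rescaled, and their scales form a Poisson process.

\begin{proof}
\emph{Step 1: existence of the value.} The laws on $\R^n_+$ with mean in $\mcz$ form a convex set. This set is tight by Markov's inequality. It is weakly closed by Fatou's lemma, because $\mcz$ is compact and downward closed. Hence it is weakly compact. The set of pairs $(a,b)$ at which the defender wins is closed, so $\pi_\mcx$ is upper semicontinuous in the defender's law. It is also affine in each law. The minimax theorem gives a value $V(t)$ and an optimal defender law. By Theorem~\ref{thm:bounds},
\begin{equation}\label{eq:scaled}
0<L(t\alpha^\star)\le V(t)\le L(t/g^\star).
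\end{equation}

\emph{Step 2: a linear guarantee.} Fix $t$ and an optimal law $F$ for this $t$. Let $\Phi(b)$ be the probability that $a\sim F$ wins against the fixed vector $b$. Consider the convex sets
\begin{gather*}
\conv\{(b,\Phi(b)):b\in\R^n_+\}+\R_+^{n+1},\\
t\mcq\times(-\infty,V(t)).
\end{gather*}
They are disjoint, since a common point would give a feasible, finitely supported attack that holds $F$ below $V(t)$.

Separate them by a nonzero linear functional $(\mu,\mu_0)$ that is at least as large on the first set as on the second. It is nonnegative because the first set is upward closed. If $\mu_0=0$, comparing $b=0$ with a strictly positive point of $t\mcq$ gives a contradiction. So we may take $\mu_0=1$. With $h=\max_{q\in\mcq}\mu\cdot q$ and $A=V(t)+th>0$, we obtain
\begin{equation}\label{eq:linear}
\Phi(b)\ge A-\mu\cdot b\qquad\text{for all }b\in\R^n_+ .
\end{equation}

\emph{Step 3: superposition.} Let $M=A/2$. Let $\nu$ be the measure with density $1/(A\sigma)$ at $\sigma\in(0,M)$ and an atom of mass $1/A$ at $M$. Draw a Poisson point process $\{(\sigma_k,a^k)\}$ with intensity $\nu\otimes F$, and let the defender play
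\[
\hat a=\sum_k\sigma_ka^k .
\]
Since $\int\sigma\,d\nu=2M/A=1$, the mean of $\hat a$ equals the mean of $F$. So $\hat a$ is finite almost surely and is feasible.

Fix $b$ and put $u=\mu\cdot b/A$. By monotonicity, $\hat a$ wins against $b$ if any single term $\sigma_ka^k$ does. The number of winning terms is Poisson with mean $\Lambda=\int\Phi(b/\sigma)\,d\nu(\sigma)$. If $0<u<M$, then \eqref{eq:linear} gives
\[
\Lambda\ge1-\frac uM+\int_u^M\Big(1-\frac u\sigma\Big)\frac{d\sigma}\sigma=\ln\frac Mu .
\]
Hence $\hat a$ loses with probability at most $u/M=2\mu\cdot b/A^2$. This bound is trivial for $u\ge M$, and it holds for $u=0$ because then $\Lambda=\infty$.

Average over any attack with mean in $s\mcq$. Using $A^2\ge4thV(t)$, we get
\[
1-V(s)\le\frac{2sh}{A^2}\le\frac{s}{2tV(t)},
\]
which is \eqref{eq:product}.

\emph{Step 4: the two curves.} Define $\beta$ by $1/(2\beta)=\sup_t tV(t)$. By \eqref{eq:L}, \eqref{eq:Lfacts} and \eqref{eq:scaled}, we have $1/g^\star\le\beta\le\alpha^\star$. The definition of $\beta$ and \eqref{eq:product} give
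\begin{equation}\label{eq:tails}
1-\beta t\le V(t)\le\frac1{2\beta t}\qquad\text{for all }t>0 .
\end{equation}
A player who is active only with probability $\delta$ can afford $1/\delta$ times its budgets when active. Combining this with \eqref{eq:tails}, for every $\delta\in(0,1]$,
\begin{align*}
V(t)&\ge\delta V(\delta t)\ge\delta(1-\delta\beta t),\\
1-V(t)&\ge\delta\big(1-V(t/\delta)\big)\ge\delta\Big(1-\frac{\delta}{2\beta t}\Big).
\end{align*}
Maximizing over $\delta$ and using \eqref{eq:L} and \eqref{eq:Lfacts} proves \eqref{eq:two}.
\end{proof}

For example, suppose that the players are evenly matched, so that $V(1)=\frac12$. If the defender's budgets are multiplied by $\lambda\ge1$, the attacker's value lies between $1/(2\lambda)$ and $1/\lambda$, for every objective and every $n$.

\subsection{The Factor Cannot Be Removed}

For ideal objectives, Theorem~\ref{thm:gap} gives $V(t)=L(\alpha^\star t)$. One might hope that better strategies give an exact formula of this shape for every objective. This is false.

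\begin{theorem}[Failure of the exact Lotto curve]\label{thm:example}
There is an instance, with one resource type per player, in which $V(2)>0.26$ and $V(\frac12)<0.74$. Consequently, the factor $2$ in \eqref{eq:two} cannot be replaced by $1.08$.
\end{theorem}

\begin{proof}
We first deduce the last claim. Suppose $L(\lambda\beta t)\le V(t)\le L(\beta t)$ for all $t$. Then \eqref{eq:Lfacts} gives $0.26<1/(4\beta)$ and $0.26<\lambda\beta/4$, so $\lambda>16(0.26)^2>1.08$.

We will build an instance in which either player, by spending one unit, wins with probability nearly $e^{-\gamma x}$ or more against any effort vector of cost $x<2/\gamma$. Throughout, $\gamma=0.7$ and $\rho=10^{-4}$.

\emph{Step 1: thresholds.} For $u\in(0,1)$, let
\[
\tau(u)=\min\{3,\max\{0.3,-\gamma^{-1}\ln u\}\}.
\]
If $U$ is uniform, then $\Pr(\tau(U)\ge x)\ge e^{-\gamma x}$ for $x\in[0,3]$. We also have
\begin{equation}\label{eq:tau}
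\tau(u)\,\tau(1-u)\le0.99 .
\end{equation}
Indeed, if a factor equals $0.3$, the product is at most $0.9$. Otherwise, it is at most $\gamma^{-2}\ln u\ln(1-u)\le(\ln2/\gamma)^2<0.99$. To see that $\ln u\ln(1-u)$ peaks at $\frac12$, note that its derivative has the sign of $(1-u)\ln(1-u)-u\ln u$, which is concave on $[0,\frac12]$ and vanishes at both ends.

\emph{Step 2: parameters.} Choose an integer $D$ such that, with $H=\sum_{d=1}^D1/d$,
\begin{equation}\label{eq:harmonic}
\sum_{c,d=1}^D\min\Big\{\frac1{\tau d^2},\frac1{\tau'c^2}\Big\}>2H
\end{equation}
for all numbers $\tau,\tau'\in[0.3,3]$ with $\tau\tau'\le0.99$. Every large $D$ works. The summand is nonincreasing in $c$ and $d$, so the sum dominates the integral over $[1,D]^2$. After the substitution $x=c\sqrt{\tau'}$, $y=d\sqrt\tau$, this integral is at least
\[
\frac1{\sqrt{\tau\tau'}}\iint_{[2,D/2]^2}\frac{dx\,dy}{\max\{x,y\}^2}\ge\frac{2(\ln(D/4)-1)}{\sqrt{0.99}},
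\]
whereas $2H\le2+2\ln D$. Now put
\[
\varepsilon=\frac{\rho}{200D},\qquad\zeta=\frac{\rho\varepsilon^2}{2D^4}.
\]

Next choose $J\ge D^2/(\rho\zeta^2)$ and a $J\times J$ array of numbers $U_{jk}\in(0,1)$. Write $\tau_{jk}=\tau(U_{jk})$ and $\tau'_{jk}=\tau(1-U_{jk})$. We require that, for every set $\mck$ of at most ten columns and all $x_k\in[0,3]$,
\begin{equation}\label{eq:array}
\frac1J\big|\{j:\tau_{jk}\ge x_k\ \forall k\in\mck\}\big|\ge e^{-\gamma\sum_{k\in\mck}x_k}-\rho,
\end{equation}
and that the same holds for $\tau'$ with rows and columns exchanged.

For large $J$, independent uniform entries satisfy this with positive probability. Rounding each $x_k$ up to a multiple of $\rho/20$ changes the exponential by at most $\rho/2$, and leaves a number of conditions that is polynomial in $J$. In each of them, the fraction falls more than $\rho/2$ below its mean with probability at most $e^{-J\rho^2/2}$, by Hoeffding's inequality.

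\emph{Step 3: the instance.} Let $\xi_1,\dots,\xi_J,\eta_1,\dots,\eta_J$ be the coordinate functions on $\Omega=\{0,\dots,D\}^{2J}$. Let $\mathsf P$ be the product measure under which each coordinate equals $d\in\{1,\dots,D\}$ with probability $h_d=\varepsilon/d^2$, and let $\mathsf E$ be its expectation. Each coordinate has mean $\varepsilon H$ and is nonzero with probability at most $2\varepsilon$.

The attack types are the points of $\Omega$. Each player has one resource, with budget $1$ and effectiveness $\varepsilon H/\mathsf P(\omega)$ at $\omega$. An effort vector is thus a function $b:\Omega\to\R_+$, and its cost is
\[
\|b\|=\mathsf E[b]/(\varepsilon H).
\]
If the attacker holds the set $T\subseteq\Omega$, define
\begin{align*}
B_{jk}(T)&=\frac1H\sum_{c,d=1}^D\frac{\mathsf P(T\mid\xi_j=c,\eta_k=d)}{d^2},\\
B'_{jk}(T)&=\frac1H\sum_{c,d=1}^D\frac{\mathsf P(\Omega\setminus T\mid\xi_j=c,\eta_k=d)}{c^2}.
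\end{align*}
We declare that the defender wins if and only if
\begin{equation}\label{eq:defwin}
\text{some }j\text{ satisfies }B_{jk}(T)\le\tau_{jk}\text{ for all }k .
\end{equation}
By \eqref{eq:tau} and \eqref{eq:harmonic}, $B_{jk}/\tau_{jk}+B'_{jk}/\tau'_{jk}>2$ for all $j$, $k$ and $T$. Hence the attacker wins whenever
\begin{equation}\label{eq:attwin}
\text{some }k\text{ satisfies }B'_{jk}(T)\le\tau'_{jk}\text{ for all }j .
\end{equation}
The rule \eqref{eq:defwin} is monotone. The defender wins at $T=\emptyset$ and loses at $T=\Omega$, so the rule is an objective in our sense.

\emph{Step 4: a guarantee at unit cost.} Let the defender choose a row $j$ uniformly and play $a=\xi_j$, which costs $1$. We claim that against every fixed $b$, it wins with probability at least
\begin{equation}\label{eq:claim}
e^{-1}(2-\gamma\|b\|)-10\rho .
\end{equation}
We may assume that $\|b\|<2/\gamma<2.86$. Against row $j$, the attacker holds a subset of $T_j=\{b\ge\xi_j\}$. Put
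\[
v_k=\mathsf E\big[\min\{b,D\}\mathbf 1\{\eta_k>0\}\big]/(\varepsilon H).
\]

We first show that for all but at most $\rho J$ rows $j$,
\begin{equation}\label{eq:bessel}
B_{jk}(T_j)\le v_k+\rho\qquad\text{for all }k .
\end{equation}
Fix $c,d\in\{1,\dots,D\}$, and let $\phi_j=\mathbf 1\{\xi_j=c\}-h_c$ and $\psi_k=\mathbf 1\{\eta_k=d\}-h_d$. The functions $\phi_j$ and $\phi_j\psi_k$, over all $j$ and $k$, are pairwise orthogonal in $L^2(\mathsf P)$ and have norm at most one. By Bessel's inequality, at most $\zeta^{-2}$ of them have inner product greater than $\zeta$ with $\mathbf 1\{b\ge c\}$. Discard every row $j$ that occurs in such a function for some $(c,d)$. This discards at most $D^2\zeta^{-2}\le\rho J$ rows.

For a remaining row, the identity $\phi_j\mathbf 1\{\eta_k=d\}=\phi_j\psi_k+h_d\phi_j$ gives
\begin{multline*}
\mathsf P(b\ge c,\ \xi_j=c,\ \eta_k=d)\\
\le h_c\,\mathsf P(b\ge c,\ \eta_k=d)+2\zeta .
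\end{multline*}
Divide by $Hd^2h_ch_d=\varepsilon Hh_c$ and sum over $c$ and $d$. The left side becomes $B_{jk}(T_j)$. Since $\sum_{c=1}^D\mathbf 1\{b\ge c\}\le\min\{b,D\}$ and $h_c\ge\varepsilon/D^2$, the right side is at most $v_k+2\zeta D^4/\varepsilon^2=v_k+\rho$. This proves \eqref{eq:bessel}.

Next, let $\mck$ be any set of at most ten columns. The number of $k\in\mck$ with $\eta_k>0$ is at most one plus the number of pairs of such $k$. The expected number of these pairs is at most $45(2\varepsilon)^2$. Therefore,
\begin{equation}\label{eq:additive}
\sum_{k\in\mck}v_k\le\|b\|+180D\varepsilon\le\|b\|+\rho .
\end{equation}
In particular, $\mck^\star=\{k:v_k>0.29\}$ has at most nine elements, and
\[
\sum_{k\in\mck^\star}(v_k+\rho)\le\|b\|+10\rho<3 .
\]
For $k\notin\mck^\star$, we have $v_k+\rho\le0.3\le\tau_{jk}$ in every row. Apply \eqref{eq:array} to $\mck^\star$ with $x_k=v_k+\rho$, and combine it with \eqref{eq:bessel}. The fraction of rows with which the defender wins is at least
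\[
e^{-\gamma(\|b\|+10\rho)}-2\rho\ge e^{-\gamma\|b\|}-10\rho .
\]
The tangent inequality $e^{-x}\ge e^{-1}(2-x)$ now gives \eqref{eq:claim}.

\emph{Step 5: conclusion.} Suppose the attacker has budget $2$. Let the defender be active with probability $\delta=1/(2\gamma)=5/7$, and when active play $\xi_j/\delta$ for a uniform $j$. Apply \eqref{eq:claim} to $\delta b$ and average over $b$. This gives
\[
V(2)\ge\tfrac57\big(e^{-1}-0.001\big)>0.26 .
\]
Step 4 conceded all ties to the opponent, and \eqref{eq:attwin} is \eqref{eq:defwin} with the roles exchanged. So an attacker who plays the functions $\eta_k$ obtains the same guarantee against a defender with twice its budget. Scaling both budgets together does not change the game, and hence $1-V(\frac12)>0.26$.
\end{proof}

\section{Conclusions}

We proved that the bounds of \cite{SP} coincide for any number of attack and resource types. Their extension to two-sided routing is exact for all weights and budgets precisely when the objective is ideal, which covers every source--destination network. For arbitrary monotone objectives, the value follows a Lotto curve up to a factor in the budget ratio, and the best universal factor lies between $1.08$ and $2$. We have not determined this factor. For non-ideal objectives, we also have no formula for the parameter $\beta$ in terms of the data beyond the bounds $1/g^\star\le\beta\le\alpha^\star$.

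\end{document}
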